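\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{definition}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\def\w{\mathbf{w}}
\def\g{\mathbf{g}}
\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\s{\mathbf{s}}
\def\wh{\widehat{\w}}
\def\E{\mathrm{E}}
\def\R{\mathbb{R}}
\def\A{\mathcal{A}}
\def\W{\mathcal{W}}
\def\Ev{\mathcal{E}}
\def\Lm{\mathcal{L}}
\def\Lt{\widetilde{\mathcal{L}}}
\def\Ft{\widetilde{F}}

\begin{document}
\title{\bf AugDrop: How to Analyze Two Stages as One}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Data augmentation supplies many training examples at the price of a biased
gradient. AugDrop, due to Xu et al.\ (2020), corrects the bias by training first
on augmented data and then on the $n$ original examples. Their main theorem says
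that the second stage stays in a sublevel set of the augmented loss and reaches
error $O(L\log(n)/(n\mu_c^2))$, where $\mu_c$ is the Polyak--\L ojasiewicz
constant on that set. We give a proof of about one page that quotes no
concentration or convergence theorem. With high probability every update is close
to the gradients of both losses, so a single contraction covers both losses and
both stages. The printed theorem needs a correction: its second learning rate
lacks a factor equal to the batch size, and we give a counterexample. With that
factor restored, and for $n$ above an explicit threshold, we obtain the theorem
with its original constants.
\end{abstract}

\section{Introduction}
Augmentations such as mixup \citep{mixup} enlarge a training set but also change
its distribution, so a model trained on them minimizes the wrong objective.
\citet{wemix} proposed a simple remedy, AugDrop, which switches the augmentation
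off for the last part of training. Their Theorem~1 makes two claims about this
second stage. The first is \emph{confinement}: the iterates remain nearly optimal
for the augmented loss. The second is a \emph{rate}: the final error depends only
on the conditioning of the original loss in that region. We ask two questions
about this theorem.
\begin{itemize}
\item {\bf Do the two stages need separate analyses?}
\item {\bf For which learning rate does the claimed rate hold?}
\end{itemize}

The original proof sets up a high-probability recursion for each stage. Each
recursion invokes a large-deviation lemma for vector martingales
\citep[Lemma~4]{glz} and is unrolled into its own geometric sum, and the first is
then fed into the second. For the rate, the proof refers to a separate analysis
of single-sample stochastic gradient descent (SGD).

The division into stages is unnecessary. The gradients of the two losses differ
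by at most a constant $b$, and the prescribed batches keep the sampling noise
below $\sqrt2\,b$. Whichever data an update uses, it is then within
$(1+\sqrt2)b$ of \emph{both} gradients. The whole run is therefore one inexact
gradient descent, for either loss. Our contributions are the following.
\begin{itemize}
\item We prove the theorem from one event, one pathwise contraction and one
expectation. The only tail bound needed is proved by a short induction.
\item The same argument supplies two steps missing from the original proof. It
bounds the original loss at the start of the second stage, and it justifies using
the local constant $\mu_c$ inside an expectation.
\item We show that the printed learning rate does not give the claimed rate, and
that some lower bound on $n$ is needed. Confinement needs neither change.
\end{itemize}

\section{Related Work}
The closest work is \citet{wemix}, to whom the algorithm, the theorem and the plan
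of proving confinement before the rate are due. We know of no other proof of their
theorem. \citet{liu} analyze pre-training followed by fine-tuning in a similar
model, with bounds in terms of the global Polyak--\L ojasiewicz (PL) constant.

Our tools are all known; what we add is their arrangement and the correction. The
PL analysis of SGD follows \citet{kns}. Its version for biased gradients appears
in \citet{as}, and the deterministic contraction that we use appears in
\citet[Section~2.1]{skp}. \citet{wemix} use the same descent inequality within
each stage. Restricting expectations to nested good events is a standard device
in local analyses of SGD \citep{mhkc,wkad}. Lemma~\ref{lem:tail} is a known
dimension-free form of Hoeffding's inequality \citep{ks,pinelis}. We prove it with
the hyperbolic cosine used by Pinelis and the chord argument of \citet{hoeffding}.

\citet{madden} and \citet{kar} give high-probability rates for SGD under the PL
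condition, which we do not need. The conflict between a global PL condition and
bounded gradients is discussed by \citet[Section~3]{retro}.

\section{Preliminaries and Notations}\label{sec:prelim}
We work in the label-mixing model of \citet{wemix}. Labels are probability vectors
in $\R^K$. The cross-entropy loss of a parameter $\w$ on an example $(\x,\y)$ is
$\langle\y,p(\x;\w)\rangle$, where $p$ is the negative log-softmax of the model
output. Original and augmented inputs have the same distribution, and an original
and an augmented label of the same input are at Euclidean distance at most
$\delta_y>0$. Let $\Lm$ and $\Lt$ be the expected losses on original and augmented
data, with minimizers $\w_*$ and $\widetilde\w_*$. Put
\[
F=\Lm-\Lm(\w_*),\qquad \Ft=\Lt-\Lt(\widetilde\w_*).
\]
\citet{wemix} take the parameter set to be closed and convex and use no
projection. Accordingly, let $\W\subseteq\R^D$ be a convex set that contains the
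iterates. We assume their three properties on $\W$, for both $h=F$ and $h=\Ft$.

\begin{definition}[Unbiased and bounded gradients]\label{def:grad}
The gradient of the loss on a random example has mean $\nabla h(\w)$, and
$\|\nabla_\w p(\x;\w)\|\le G$ in spectral norm for every $\x$.
\end{definition}
\begin{definition}[Smoothness]
The map $\nabla h$ is $L$-Lipschitz.
\end{definition}
\begin{definition}[PL condition]
For a constant $\mu>0$, we have $\|\nabla h(\w)\|^2\ge2\mu h(\w)$.
\end{definition}

The loss is linear in the label. So by Definition~\ref{def:grad} every sample
gradient has norm at most $G$, and
\begin{equation}\label{eq:bias}
\|\nabla F(\w)-\nabla\Ft(\w)\|
\le\E\big\|\nabla_\w p(\x;\w)^\top(\y-\widetilde\y)\big\|\le G\delta_y=:b.
\end{equation}
Define
\[
\gamma_0=\frac{b^2}{2\mu},\qquad \A(\gamma)=\{\w\in\W:\Ft(\w)\le\gamma\},
\]
and let $\mu_c\ge\mu$ be the best PL constant of $F$ on $\A(8\gamma_0)$. As usual
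we take $\mu_c\le L$. (A nonnegative $L$-smooth function on $\R^D$ satisfies
$\|\nabla F\|^2\le2LF$, which forces this unless $F$ vanishes on $\A(8\gamma_0)$.)

AugDrop starts from a point $\w_1$ with $F(\w_1)>0$ and repeats
$\w_{t+1}=\w_t-\eta\g_t$, where $\g_t$ is the average gradient over a mini-batch.
\begin{itemize}
\item {\bf Stage I} takes $T_1$ steps with $\eta=\eta_1$, each on $m_1$ augmented
examples.
\item {\bf Stage II} takes $N=n/m_2$ steps with $\eta=\eta_2$, each on $m_2$
original examples, and returns $\wh=\w_{T_1+N+1}$.
\end{itemize}
As in the original analysis, $N$ is an integer and every batch consists of fresh
independent examples. We write $\E_t$ for expectation given the batches before
step $t$. Finally, set
\[
\Delta=F(\w_1),\qquad H=\max\{\Delta,6\gamma_0\},\qquad
B=\frac{G^2L}{4n\mu_c^2},\qquad \Lambda=\log\frac{2\Delta}{B}.
\]

\section{Main Results}
\subsection{AugDrop: Confinement and Rate}
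The values of $\eta_1,T_1,m_1,m_2$ below, and the right side of \eqref{eq:main},
are those of \citet[Theorem~1]{wemix}. The complete proof is
Appendix~\ref{app:main}.

\begin{thm}\label{thm:main}
Let $\delta\in(0,1)$, $\eta_1=1/L$ and $0<\eta_2\le1/L$. Let $T_1,m_1,m_2$ be
positive integers with
\[
T_1\ge\frac L\mu\log\frac{\Ft(\w_1)}{\gamma_0},\quad
m_1\ge\frac8{\delta_y^2}\Big(1+\sqrt{3\log\tfrac{2T_1}\delta}\Big)^2,\quad
m_2\ge\frac4{\delta_y^2}\Big(1+\sqrt{3\log\tfrac{2n}\delta}\Big)^2.
\]
There is an event $\Ev$ of probability at least $1-\delta/4$ with the following
properties.
\begin{enumerate}
\item[(i)] On $\Ev$, we have $\w_t\in\A(7\gamma_0)\subseteq\A(8\gamma_0)$ for all
$T_1<t\le T_1+N+1$.
\item[(ii)] If $\eta_2=m_2\Lambda/(2n\mu_c)$ and $n$ is so large that
\begin{equation}\label{eq:large}
\Lambda\ge5H/\Delta\qquad\text{and}\qquad L\eta_2\Lambda\le1,
\end{equation}
then
\begin{equation}\label{eq:main}
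\E\big[\Lm(\wh)-\Lm(\w_*)\,\big|\,\Ev\big]\le
\frac{G^2L}{4n\mu_c^2}\left(1+\log\frac{4n\mu_c^2\Delta}{G^2L}\right)
=O\!\left(\frac{L\log n}{n\mu_c^2}\right).
\end{equation}
\end{enumerate}
\end{thm}

\noindent{\bf Remark.} Part (i) covers every $\eta_2\le1/L$, a condition that the
original proof also uses, so it applies to the printed learning rate as well. With
the prescribed $m_2=O(\log n)$, condition \eqref{eq:large} holds for all large
$n$, because $\Lambda=\log n+O(1)$ and $L\eta_2\Lambda=O(\log^3(n)/n)$. If
$\Delta\ge6\gamma_0$, its first inequality is just $\Lambda\ge5$.

The printed theorem asserts a bound on an expectation with probability $1-\delta$,
and \eqref{eq:main} reads this as conditioning on the good event. The
unconditional reading is also true for large $n$, as Appendix~\ref{app:cor} shows.

\begin{cor}\label{cor:uncond}
Fix the learning problem and $\w_1$. In the setting of
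Theorem~\ref{thm:main}(ii), the bound \eqref{eq:main} holds without conditioning
once $n$ is sufficiently large.
\end{cor}

\subsection{The Printed Statement: Why a Correction Is Needed}
\citet{wemix} print $\eta_2=\Lambda/(2n\mu_c)$. This value suits $n$ steps, but
Stage~II takes only $n/m_2$. Our choice amounts to applying their value to the sum
of the gradients in a batch instead of their average. The next proposition, proved
in Appendix~\ref{app:prop}, explains both this change and the role of $\W$.

\begin{prop}\label{prop:need}
(a) If $\W=\R^D$, the three properties of Section~\ref{sec:prelim} force
$F\equiv0$.

(b) There is a problem satisfying all assumptions of Section~\ref{sec:prelim},
with $\W=[0,1]$ and $G=L=1$, on which every run with $\eta_1=1$ and
$0<\eta_2\le1$ has
\[
F(\wh)\ge\tfrac1{1200}(1-\eta_2/4)^{2N}.
\]
With $m_2$ as in Theorem~\ref{thm:main} and the printed $\eta_2$, this gives
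$F(\wh)\ge1/2400$ for all large $n$.
\end{prop}

\noindent{\bf Remark.} The printed rate is thus vacuous on the whole space and
false on a general convex parameter set. Our proof makes no use of the degeneracy
in (a). Part (b) also shows that a condition like \eqref{eq:large} is unavoidable.
In this example, any $\eta_2\le1/L$ needs $n/m_2=\Omega(\log n)$ to achieve
\eqref{eq:main}, and this can fail when $\delta$ is small. Condition
\eqref{eq:large} asks for one more logarithm, which a slightly larger learning
rate removes (see the end of Appendix~\ref{app:main}).

\section{Conclusions and Future Work}
On one likely event, AugDrop is an inexact gradient method for both of its
objectives. This gives a short proof of its guarantee, with the original constants
and a corrected learning rate. Appendix~\ref{app:other} applies the same steps to
label-preserving augmentation and to MixLoss. The proof of
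Corollary~\ref{cor:uncond} uses nothing about Stage~I, so in this model the
benefit of augmentation lies in how soon the rate takes effect. We have not
determined the smallest such $n$.

\appendix
\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{lemma}\label{lem:tail}
Let $X_1,\dots,X_m\in\R^D$ be independent, with mean zero and $\|X_i\|\le c$. Then
$\Pr(\|\frac1m\sum_iX_i\|>r)\le2e^{-mr^2/(2c^2)}$ for every $r>0$.
\end{lemma}
\begin{proof}
Put $\tau=r/c^2$. The function $u\mapsto\cosh(\tau\sqrt u)$ is increasing and
convex on $[0,\infty)$, since its power series has nonnegative coefficients. For a
fixed vector $\s$ we have $\|\s+X_i\|^2\le\|\s\|^2+c^2+2\langle\s,X_i\rangle$. The
right side lies between $(\|\s\|-c)^2$ and $(\|\s\|+c)^2$, and its mean is their
midpoint. Bounding the convex function by its chord gives
\[
\E\cosh(\tau\|\s+X_i\|)
\le\tfrac12\cosh(\tau\|\s\|-\tau c)+\tfrac12\cosh(\tau\|\s\|+\tau c)
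=\cosh(\tau\|\s\|)\cosh(\tau c).
\]
By induction, $\E\cosh(\tau\|\sum_iX_i\|)\le\cosh^m(\tau c)\le e^{m\tau^2c^2/2}$.
Now apply Markov's inequality at the level $\cosh(\tau mr)\ge e^{\tau mr}/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
{\bf The event.} Call step $t$ \emph{bad} if $\|\g_t-\E_t\g_t\|>\sqrt2\,b$. Let
$\Ev_t$ be the event that no step before $t$ is bad, and let $\Ev=\Ev_{T_1+N+1}$.
Apply Lemma~\ref{lem:tail} conditionally on the past, with $c=2G$. A step with
batch size $m$ is bad with probability at most $2e^{-m\delta_y^2/4}$. Since
$(1+\sqrt{3u})^2\ge1+3u$, this is at most $(\delta/(2T_1))^3$ for $m=m_1$ and at
most $(\delta/(2n))^3$ for $m=m_2$. Summing over the steps gives
$\Pr(\Ev)\ge1-\delta/4$.

\medskip\noindent
{\bf The contraction.} Let $h$ be either $F$ or $\Ft$, and let $t$ be any step,
with learning rate $\eta\le1/L$. Smoothness gives
\begin{equation}\label{eq:smooth}
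h(\w_{t+1})\le h(\w_t)-\eta\langle\nabla h(\w_t),\g_t\rangle
+\frac{L\eta^2}2\|\g_t\|^2.
\end{equation}
The mean $\E_t\g_t$ is $\nabla F(\w_t)$ or $\nabla\Ft(\w_t)$, so by
\eqref{eq:bias} it is within $b$ of $\nabla h(\w_t)$. If the step is not bad, then
$\|\g_t-\nabla h(\w_t)\|^2\le(1+\sqrt2)^2b^2\le12\mu\gamma_0$, and
\begin{equation}\label{eq:contract}
h(\w_{t+1})\overset{(a)}\le h(\w_t)-\frac\eta2\|\nabla h(\w_t)\|^2
+\frac\eta2\|\g_t-\nabla h(\w_t)\|^2
\overset{(b)}\le6\gamma_0+(1-\eta\mu)\big(h(\w_t)-6\gamma_0\big),
\end{equation}
where (a) is \eqref{eq:smooth} with $L\eta\le1$ and (b) uses the PL condition. So
any excess of $h$ over $6\gamma_0$ shrinks by the factor $1-\eta\mu\in[0,1]$ at
each such step. For $t>T_1$ we conclude that, on $\Ev_t$,
\begin{equation}\label{eq:confined}
\Ft(\w_t)\le6\gamma_0+e^{-T_1\mu/L}\Ft(\w_1)\le7\gamma_0
\qquad\text{and}\qquad F(\w_t)\le H.
\end{equation}
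This proves (i).

\medskip\noindent
{\bf The expectation.} Write $\theta=L\eta_2\le1$ and
\[
\alpha=(2-\theta)\eta_2\mu_c\in(0,1],\qquad
\rho=\frac{\theta G^2}{2(2-\theta)m_2\mu_c}.
\]
For $t>T_1$ we have $\E_t\g_t=\nabla F(\w_t)$ and
$\E_t\|\g_t\|^2\le\|\nabla F(\w_t)\|^2+G^2/m_2$. On $\Ev_t$, the PL constant
$\mu_c$ applies at $\w_t$ by \eqref{eq:confined}, so \eqref{eq:smooth} yields
\begin{equation}\label{eq:mean}
\E_tF(\w_{t+1})\le F(\w_t)-\eta_2\Big(1-\frac\theta2\Big)\|\nabla F(\w_t)\|^2
+\frac{\theta\eta_2G^2}{2m_2}\le(1-\alpha)F(\w_t)+\alpha\rho.
\end{equation}
Let $a_t=\E[F(\w_t)\mathbf 1_{\Ev_t}]$. The event $\Ev_t$ is determined before
step $t$ and contains $\Ev_{t+1}$, and $F\ge0$. Hence
$a_{t+1}-\rho\le(1-\alpha)(a_t-\rho)$. Also $a_{T_1+1}\le H$ by
\eqref{eq:confined}, so
\begin{equation}\label{eq:general}
\E[F(\wh)\mathbf 1_{\Ev}]\le e^{-\alpha N}H+\rho.
\end{equation}
Now take $\eta_2=m_2\Lambda/(2n\mu_c)$. By \eqref{eq:large} we have
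$\theta\le1/5$ and $\alpha N=(1-\theta/2)\Lambda\ge\Lambda-\frac12$. Therefore
\[
e^{-\alpha N}H\le\frac{\sqrt e\,BH}{2\Delta}\le\frac{B\Lambda}6,
\qquad \rho=\frac{B\Lambda}{2-\theta}\le\frac{5B\Lambda}9.
\]
The sum is less than $\frac34B\Lambda$, and $\Pr(\Ev)\ge\frac34$. Thus
$\E[F(\wh)\mid\Ev]\le B\Lambda\le B(1+\log(\Delta/B))$, which is \eqref{eq:main}.
\end{proof}

\noindent{\bf Remark.} Inequality \eqref{eq:general} holds for every $n$ and every
$\eta_2\le1/L$. For example, if the learning rate in (ii) is multiplied by $10/9$,
the second condition in \eqref{eq:large} can be relaxed to $\eta_2\le1/(5L)$.
Indeed, then $\alpha N\ge\Lambda$, so \eqref{eq:general} is at most
$(\frac1{10}+\frac{50}{81})B\Lambda<\frac34B\Lambda$, and \eqref{eq:main} follows.

\section{Proof of Corollary~\ref{cor:uncond}}\label{app:cor}
\begin{proof}
The PL condition and the gradient bound give $F,\Ft\le M:=G^2/(2\mu)$ on $\W$.
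Redefine the events $\Ev_t$ using only the steps of Stage~II, so that
$\Pr(\Ev)\ge1-n^{-2}$. Wherever Stage~II starts, \eqref{eq:contract} gives
$\w_t\in\A(7\gamma_0)$ on $\Ev_t$ for $t>T_1+k$, where
$k=\lceil\log(1+M/\gamma_0)/(\eta_2\mu)\rceil$. As $n\to\infty$ we have
$\alpha k=O(1)$ and $\alpha N\ge\Lambda-\frac12\to\infty$, so eventually $k\le N$.
The derivation of \eqref{eq:general}, applied to the last $N-k$ steps, gives
\[
\E F(\wh)\le e^{-\alpha(N-k)}M+\rho+Mn^{-2}\le O(B)+\tfrac59B\Lambda.
\]
This is at most $B\Lambda$ for large $n$.
\end{proof}

\section{Proof of Proposition~\ref{prop:need}}\label{app:prop}
\begin{proof}
(a) As above, $0\le F\le G^2/(2\mu)$. Smoothness and the PL condition give
\[
F\big(\w+\nabla F(\w)/L\big)\ge F(\w)+\frac{\|\nabla F(\w)\|^2}{2L}
\ge\Big(1+\frac\mu L\Big)F(\w).
\]
Taking suprema over $\w\in\R^D$ shows that $\sup F=0$.

(b) Take one input, two classes and the model output $(w,0)$, and let
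$\sigma(w)=1/(1+e^{-w})$. Then $\nabla p=(\sigma(w)-1,\sigma(w))$ has norm at most
$1$, and the loss for the label $(y,1-y)$ has derivative $\sigma(w)-y$. Let
$y=\sigma(0)$ for original data and $y=\sigma(1/10)$ for augmented data. The
gradients are deterministic, and the two minimizers are $0$ and $1/10$. On $[0,1]$
both losses have second derivative $\sigma'\in[1/6,1/4]$. So we may take $G=L=1$
and $\mu=1/6$, and we have $F(w)\ge w^2/12$.

Start from $w_1=1$. A step of Stage~I moves at most a quarter of the way to
$1/10$, and a step of Stage~II moves at most a fraction $\eta_2/4$ of the way to
$0$. Hence the iterates stay in $[0,1]$ and $\widehat w\ge(1-\eta_2/4)^N/10$,
which gives the first claim.

For the printed learning rate, $N\eta_2=\Lambda/(2m_2\mu_c)$. Since
$m_2\ge12\log n$, $\mu_c\ge1/6$ and $\Lambda=\log n+O(1)$, we have
$0<N\eta_2\le1$ for large $n$. Then $(1-\eta_2/4)^{2N}\ge1-N\eta_2/2\ge1/2$.
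\end{proof}

\section{Label-preserving Augmentation and MixLoss}\label{app:other}
{\bf Label-preserving augmentation.} Here the two distributions share the law of
the label given the input, and their input laws have KL divergence $\delta_P$. By
Pinsker's inequality their $L^1$ distance is at most $\sqrt{2\delta_P}$. So the
two gradients differ by at most $b=G\sqrt{2\delta_P}$, and $\gamma_0$ becomes
$\gamma_1=\delta_PG^2/\mu$.

Theorem~3 of \citet{wemix} takes $T_1=(L/\mu)\log(2\Ft(\w_1)/\gamma_1)$ and uses
the prefactor $8/\delta_P$ in both batch sizes. Call a step bad if its noise
exceeds $b/\sqrt2$. Then the probability bounds of Appendix~\ref{app:main} still
hold. Since $(1+1/\sqrt2)^2\le3$, we may replace $6\gamma_0$ by $3\gamma_1$ in
\eqref{eq:contract} and in $H$. This gives confinement to $\A(4\gamma_1)$, and it
gives Theorem~\ref{thm:main}(ii) with $\mu_c$ replaced by the PL constant on that
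set. This is the bound at which their proof ends. Their statement displays a
constant about half as large, which we do not claim.

\medskip\noindent
{\bf MixLoss.} This method runs $n$ steps of SGD on
$\Lm_c=\lambda\Lm+(1-\lambda)\Lm_a$, where $\lambda\in(0,1)$ and the modified
augmented loss satisfies $0\le\Lm_a\le\Lm$. Each step uses one original example
and $m_0\ge72(1-\lambda)^2/\lambda^2$ augmented ones. As in the proof of Theorem~2
of \citet{wemix}, assume that $\Lm_c$ is $L$-smooth and $\mu$-PL with minimum $0$,
and that sample gradients are unbiased with norm at most $G$.

The variance of the gradient estimate is at most
$\lambda^2G^2+(1-\lambda)^2G^2/m_0\le2\lambda^2G^2$. Use this in place of
$G^2/m_2$ in \eqref{eq:mean}, with $\Lm_c$ and $\mu$ in place of $F$ and $\mu_c$.
No event is needed. For their learning rate
$\eta=\frac1{\mu n}\log\frac{n\mu^2\Lm(\w_1)}{\lambda^2LG^2}\in(0,\frac1{2L}]$ we get
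\[
\lambda\,\E\Lm(\w_{n+1})\le\E\Lm_c(\w_{n+1})
\le e^{-\eta\mu n}\Lm(\w_1)+\frac{\eta L\lambda^2G^2}\mu
=\frac{\lambda^2LG^2}{n\mu^2}
\left(1+\log\frac{n\mu^2\Lm(\w_1)}{\lambda^2LG^2}\right).
\]
Dividing by $\lambda$ gives their Theorem~2, with the factor $5$ before the
logarithm replaced by $1$.
\end{document}
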